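# Stable Sample Compression of Linear Size for Large Margin Kernel Classifiers

Claude

*Autonomous unpublished manuscript*

Abstract—**We show that linear classifiers with margin $\gamma$ on an arbitrary subset of a Hilbert space have a sample compression scheme whose size is linear in the fat shattering dimension of that subset at scale $\gamma$. This order is optimal for every kernel, domain and margin. The scheme is stable, uses no side information and reconstructs a single linear classifier. It also ignores the lengths of the feature vectors. Its size on a separable sample is therefore $O(F)$, where $F$ is the fat shattering dimension of the sample under the best normalisation, even one chosen after seeing the labels. The construction is based on ellipsoids inscribed in version space. We prove that the squared length of the centre of the optimal ellipsoid equals $F$ up to absolute constants, and that on separable samples of size $m$ this centre has generalisation error $O((F+\ln(1/\delta))/m)$ with confidence $1-\delta$. The centre solves one convex program, whereas the stable compression set is defined by exhaustive search. An example shows that normalising to unit length can raise the error of the support vector machine from zero to almost one half.**

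Index Terms—**Fat Shattering Dimension, Generalisation Error Bound, Linear Classifiers, Margin, Normalisation, Sample Compression, Version Space, Volume Ratios**

## I. Introduction

There are two classical reasons why a consistent linear classifier may generalise: the dimension $n$ of feature space is small, or the margin is large [1]. Herbrich and Graepel [2] connected the two through the volume of a ball in version space. Their bound is logarithmic in the inverse margin but proportional to the smaller of $n$ and the sample size $m$. They asked whether this factor can be reduced for data close to a low dimensional subspace. They also observed that the margin depends on the lengths of the feature vectors although the classification does not, and they recommended unit length.

Both classical regimes are now understood for the support vector machine (SVM). Its error is of order $n/m$ [3], and of order $1/(\gamma^2m)$ for margin $\gamma$ in the unit ball [4]. For a particular kernel, however, both rates can be far from the best possible one, which is governed by the *fat shattering dimension* of the set of feature vectors. For the Gaussian kernel on a bounded domain of fixed dimension, this quantity is polylogarithmic in $1/\gamma$ although $n=\infty$.

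The same gap appears in *sample compression* [5], where a consistent classifier has to be reconstructed from a few training examples. Support vectors give a scheme of size $n$ and the perceptron gives one of size $\gamma^{-2}$. Both are *stable*, the property that yields error bounds without a factor $\ln m$ [3], [6]. Floyd and Warmuth [7] asked whether a size linear in the VC dimension is always possible. The general upper bound was recently reduced from exponential [8] to nearly quadratic [9], while the stable version of the conjecture has been refuted [10]. These upper bounds do not cover margin classifiers, which form a *partial* concept class whose VC dimension is the fat shattering dimension. A partial class of VC dimension one may have no compression scheme of bounded size at all [11].

The main result of this paper is that margin classifiers on every subset of a Hilbert space have a stable scheme of linear size. One scheme serves all domains and margins, and it competes with all normalisations of the feature vectors at once. For separable samples this answers both questions from [2]. The dimension can be replaced by the fat shattering dimension, and the normalisation that minimises the latter is, up to a constant factor, a Mahalanobis norm found by convex programming.

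The convex program is not new: it is the Gaussian margin machine of Crammer, Mohri and Pereira [12], with a particular choice of parameters. Our use of it borrows from the cutting plane methods of Tarasov, Khachiyan and Erlikh [13] and Vaidya [14], in which a potential grows with every violated constraint and, in the latter, constraints of small weight are dropped. The new ingredients are dimension-free estimates of this kind, the identification of the total weight with the fat shattering dimension, and a selection rule that makes the retained set stable.

Section II fixes the setting and Section III studies ellipsoids in version space. Section IV contains the compression theorem and two generalisation error bounds. Section V gives applications. The longer proofs are in the appendix.

We write $I$ for the identity, $\preceq$ for the semidefinite order and $\|\cdot\|_F$ for the Frobenius norm. A *random set of rate* $\eta$ contains each index independently with probability $\eta$. The letter $C$ denotes absolute constants.

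## II. Margin Bounds and Sample Compression

Let $\phi:\mathcal X\to\mathcal K\setminus\{0\}$ be a measurable map into a separable real Hilbert space of dimension $n\le\infty$. For a sample $\boldsymbol z=((x_j,y_j))_{j\le m}$ with $y_j\in\{-1,+1\}$ we absorb the labels and write $\mathbf x_j:=y_j\phi(x_j)$. A vector $w$ is *consistent* if $\langle w,\mathbf x_j\rangle>0$ for all $j$. These vectors form the version space $V(\boldsymbol z)$, and $\boldsymbol z$ is *separable* if $V(\boldsymbol z)\neq\emptyset$. In probabilistic statements $\boldsymbol z$ is drawn i.i.d. from an arbitrary distribution, and

$$R[w]:=\mathbf P\big(\mathsf Y\langle w,\phi(\mathsf X)\rangle\le0\big).$$

The margin of $\boldsymbol z$ is $\gamma(\boldsymbol z):=\max_{\|w\|=1}\min_j\langle w,\mathbf x_j\rangle$. The normalised margin $\Gamma(\boldsymbol z)$ is the margin of the vectors $\mathbf x_j/\|\mathbf x_j\|$. For comparison we state the sharp margin bound of Hanneke and Kontorovich [4].

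**Theorem 1.** *With probability at least $1-\delta$, if $\boldsymbol z$ is separable then the error of the hard margin SVM is at most*
$$\frac{648}{m}\left(\frac{\max_j\|\mathbf x_j\|^2}{\gamma^2(\boldsymbol z)}+\ln\frac1\delta\right).$$

Vectors $v_1,\dots,v_k$ are *$\gamma$-shattered* if for all signs $s_i$ some $w$ with $\|w\|\le1$ satisfies $s_i\langle w,v_i\rangle\ge\gamma$ for all $i$. By separating the origin from the convex hull of the $s_iv_i$, this is equivalent to

$$\Big\|\sum_i a_iv_i\Big\|\ge\gamma\sum_i|a_i|\qquad\text{for all }a\in\mathbb R^k. \tag{1}$$

The fat shattering dimension $\mathrm{fat}_\gamma(X)$ of $X\subseteq\mathcal K$ is the largest size of a $\gamma$-shattered subset.

A *normalisation* of a separable sample is any $\rho\in(0,\infty)^m$. Let $F_\rho(\boldsymbol z)$ be the fat shattering dimension of the vectors $\mathbf x_j/\rho_j$ at the scale of their own margin, and put

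$$F(\boldsymbol z):=\min_\rho F_\rho(\boldsymbol z)\ge1. \tag{2}$$

If the feature vectors lie in $X$ and $\gamma(\boldsymbol z)\ge\gamma$, then $F(\boldsymbol z)\le\mathrm{fat}_\gamma(X)$.

**Definition 2.** A *compression scheme* selects a subsample $\boldsymbol t(\boldsymbol z)\subseteq\boldsymbol z$ and reconstructs from $\boldsymbol t(\boldsymbol z)$ alone a classifier consistent with $\boldsymbol z$. It is *stable* if $\boldsymbol t(\boldsymbol z')=\boldsymbol t(\boldsymbol z)$ whenever $\boldsymbol t(\boldsymbol z)\subseteq\boldsymbol z'\subseteq\boldsymbol z$.

Two standard lower bounds follow by restricting attention to a shattered set. A scheme for all samples of margin $\gamma$ in $X$ must sometimes retain at least $\mathrm{fat}_\gamma(X)/5$ examples [7]. If $\mathrm{fat}_\gamma(X)\ge2$, no learner can guarantee an error of smaller order than $(\mathrm{fat}_\gamma(X)+\ln(1/\delta))/m$ for all distributions of margin $\gamma$ on $X$ [15].

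## III. Ellipsoids in Version Space

We work in any finite dimensional subspace that contains the vectors under discussion. For a symmetric matrix $B\succ0$, the ellipsoid $\{\mu+Bv:\|v\|\le1\}$ lies in the closure of $V(\boldsymbol z)$ exactly when

$$\langle\mu,\mathbf x_j\rangle\ge\|B\mathbf x_j\|\qquad\text{for all }j. \tag{3}$$

We measure its cost in the PAC-Bayesian way, by the relative entropy of the Gaussian $N(\mu,B^2)$ with respect to the prior $N(0,I)$:

$$f(\mu,B):=\tfrac12\|\mu\|^2+\tfrac12\operatorname{tr}(B^2-I)-\ln\det B .$$

The function $f$ is strictly convex with compact sublevel sets, and the constraints are convex. For separable $\boldsymbol z$ there is thus a unique minimiser subject to (3). We denote its centre by $\mu(\boldsymbol z)$ and the minimum by $\Phi(\boldsymbol z)$, and we put

$$\tau(\boldsymbol z):=\|\mu(\boldsymbol z)\|^2 .$$

All three vanish for the empty sample. None of them changes when the $\mathbf x_j$ are multiplied by positive numbers.

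**Lemma 3.** *Let $(\mu,B)$ be the minimiser for a separable sample, and put $\sigma_j:=\|B\mathbf x_j\|$ and $u_j:=B\mathbf x_j/\sigma_j$. There are weights $c_j\in[0,1]$, positive only where (3) is tight, such that*
$$\mu=\sum_j\frac{c_j}{\sigma_j}\mathbf x_j,\qquad B^2+\sum_jc_ju_ju_j^\top=I,\qquad \sum_jc_j=\tau(\boldsymbol z). \tag{4}$$

*Proof:* Separability gives Slater's condition, so there are Lagrange multipliers $\alpha_j\ge0$. Put $N:=\sum_j(\alpha_j/\sigma_j)\mathbf x_j\mathbf x_j^\top$. Stationarity reads
$$\mu=\sum_j\alpha_j\mathbf x_j,\qquad BN+NB=2(B^{-1}-B).$$
Since $B\succ0$, the second equation determines $N$, and therefore $N=B^{-2}-I$. With $c_j:=\alpha_j\sigma_j$ we obtain the first two identities, and the second implies $c_j\le1$. Complementary slackness gives $\sum_jc_j=\sum_j\alpha_j\langle\mu,\mathbf x_j\rangle=\|\mu\|^2$. ∎

In particular, $\mu$ is a kernel expansion and $B=I$ on the orthogonal complement of the sample. The choice of subspace is therefore immaterial, and the program needs only the Gram matrix and the labels.

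The next two lemmata describe how the minimum responds when examples are added or removed. Neither involves the dimension or the margin.

**Lemma 4.** *Let a separable sample $\boldsymbol z'$ consist of $\boldsymbol z$ and one more example $\mathbf x$ with $\langle\mu(\boldsymbol z),\mathbf x\rangle\le0$. Then $\Phi(\boldsymbol z')>\Phi(\boldsymbol z)+\frac1{20}$.*

**Lemma 5.** *Let $\boldsymbol z'$ arise from a separable sample $\boldsymbol z$ by deleting examples of total weight $c\le\frac1{18}$. Then $\mu(\boldsymbol z')$ is consistent with all of $\boldsymbol z$, and $\Phi(\boldsymbol z)-\Phi(\boldsymbol z')\le\frac32c$.*

The total weight $\tau$ determines the minimum in (2) up to constants.

**Theorem 6.** *For every non-empty separable sample $\boldsymbol z$ and every subsample $\boldsymbol t\subseteq\boldsymbol z$,*
$$\tau(\boldsymbol t)\le28\,F(\boldsymbol z),\qquad F(\boldsymbol z)\le F_\sigma(\boldsymbol z)\le6\,\tau(\boldsymbol z), \tag{5}$$
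*where $\sigma_j=\|B\mathbf x_j\|$ comes from the minimiser for $\boldsymbol z$. Moreover, let $p(\boldsymbol z)$ be the fraction of the unit sphere in the span of the sample that lies in $V(\boldsymbol z)$. Then $\Phi(\boldsymbol z)\le\ln(1/p(\boldsymbol z))$ and*
$$\tau(\boldsymbol z)\le\min\left\{m,\ n,\ \Gamma^{-2}(\boldsymbol z),\ 2\ln\frac1{p(\boldsymbol z)}\right\}. \tag{6}$$

Thus dividing each feature vector by $\|B\mathbf x_j\|$ is within a factor of 168 of the best normalisation. By (6), $\tau$ is also bounded by the complexity terms of the dimension, margin and volume ratio bounds.

## IV. A Compression Scheme of Linear Size

For a separable sample $\boldsymbol z$ let $\boldsymbol t(\boldsymbol z)$ be the subsample that maximises

$$\Psi(\boldsymbol t):=\Phi(\boldsymbol t)-\frac{|\boldsymbol t|}{24},\qquad \boldsymbol t\subseteq\boldsymbol z. \tag{7}$$

Ties are broken by a fixed measurable ordering of the finite sets of examples. The reconstructed classifier is $\mu(\boldsymbol t(\boldsymbol z))$.

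**Theorem 7.** *Rule (7) is a stable compression scheme for separable samples, and*
$$|\boldsymbol t(\boldsymbol z)|\le1008\,F(\boldsymbol z).$$
*In particular, for every $X\subseteq\mathcal K$ and $\gamma>0$ it compresses each sample with feature vectors in $X$ and margin at least $\gamma$ to at most $1008\,\mathrm{fat}_\gamma(X)$ examples.*

*Proof:* Write $\boldsymbol t=\boldsymbol t(\boldsymbol z)$. The value of $\Psi$ on a subsample does not depend on the remaining examples. Removing examples outside $\boldsymbol t$ therefore only removes competitors, which proves stability.

If $\mu(\boldsymbol t)$ misclassified an example of $\boldsymbol z$, then by Lemma 4 adding that example would increase $\Psi$ by more than $\frac1{20}-\frac1{24}>0$. Hence $\mu(\boldsymbol t)$ is consistent.

Let $c_j$ be the weights of Lemma 3 for $\boldsymbol t$. By maximality, deleting any example of $\boldsymbol t$ decreases $\Phi$ by at least $\frac1{24}$. Lemma 5 then shows that every $c_j\ge\frac1{36}$. By (4) and (5), $|\boldsymbol t|\le36\,\tau(\boldsymbol t)\le1008\,F(\boldsymbol z)$. ∎

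Stability gives an error bound by the argument of [3], [6], which we include for completeness.

**Corollary 8.** *With probability at least $1-\delta$, if $\boldsymbol z$ is separable then*
$$R[\mu(\boldsymbol t(\boldsymbol z))]\le\frac2m\left(|\boldsymbol t(\boldsymbol z)|\ln4+\ln\frac1\delta\right).$$

*Proof:* Let $D$ be an independent random set of rate $\frac12$. Suppose that $|\boldsymbol t(\boldsymbol z)|=k$ and that the error exceeds $\varepsilon$. With conditional probability at least $2^{-k}$, the examples outside $D$ include $\boldsymbol t(\boldsymbol z)$. By stability, the classifier computed from them then has error above $\varepsilon$ and is correct on all of $D$. This last event has probability at most $\mathbf E(1-\varepsilon)^{|D|}\le e^{-\varepsilon m/2}$. Our supposition therefore has probability at most $2^ke^{-\varepsilon m/2}$. Equate this to $2^{-k}\delta$ and sum over $k\ge1$. ∎

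Only stability requires the global maximum in (7). Starting from the empty set, one may instead insert misclassified examples and delete any example whose removal does not decrease $\Psi$. Each insertion gains more than $\frac1{120}$, so at most $120\ln(1/p(\boldsymbol z))$ insertions occur. The proof of Theorem 7 shows that the result is consistent and obeys the same size bound.

If sparsity is not needed, no search over subsamples is necessary to attain the optimal error rate.

**Theorem 9.** *There is an absolute constant $C$ such that, with probability at least $1-\delta$, if $\boldsymbol z$ is separable then*
$$R[\mu(\boldsymbol z)]\le\frac Cm\left(\tau(\boldsymbol z)+\ln\frac1\delta\right)\le\frac{28\,C}m\left(F(\boldsymbol z)+\ln\frac1\delta\right).$$

*Proof:* Call an index set $D$ *erasable* for $\boldsymbol z$ if the following holds for every non-empty $A\subseteq D$: any pair $(\mu',B')$ that satisfies (3) outside $A$ and has $\langle\mu',\mathbf x_j\rangle\le0$ on $A$ costs more than $\Phi(\boldsymbol z)$. Theorem 13 in the appendix provides absolute constants $\eta,C_0$ such that a random set of rate $\eta$ is erasable with probability at least $e^{-C_0\tau(\boldsymbol z)}$.

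As in [4], we bound the moments of the error by counting. Fix $m+q$ examples. Call a set $A$ of $q$ indices *bad* if the remaining sample $\boldsymbol z_A$ is separable and $\mu(\boldsymbol z_A)$ misclassifies all of $A$. Draw a random set $D\subseteq\{1,\dots,m+q\}$ of rate $\eta$. For bad $A$ let $\mathcal E_A$ be the event that $A\subseteq D$ and $D\setminus A$ is erasable for $\boldsymbol z_A$.

These events are disjoint. Indeed, suppose that $\mathcal E_A$ and $\mathcal E_{A'}$ both occur with $A\ne A'$. Erasability for $\boldsymbol z_A$, applied to the set $A'\setminus A$ and the minimiser for $\boldsymbol z_{A'}$, gives $\Phi(\boldsymbol z_{A'})>\Phi(\boldsymbol z_A)$. The reverse inequality holds by symmetry, a contradiction. Consequently
$$\sum_{A\text{ bad}}\eta^qe^{-C_0\tau(\boldsymbol z_A)}\le1 .$$

We now take expectations over the examples, counting non-separable samples as zero. With $R=R[\mu(\boldsymbol z)]$, exchangeability gives
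$$\binom{m+q}{q}\eta^q\,\mathbf E\big[e^{-C_0\tau(\boldsymbol z)}R^q\big]\le1\qquad(q\ge0).$$
Multiplying by $2^{-q}$ and summing yields $\mathbf E\big[e^{-C_0\tau}(1-\eta R/2)^{-m-1}\big]\le2$. By Markov's inequality, $\eta mR/2\le C_0\tau+\ln(2/\delta)$ with probability at least $1-\delta$. The term $\ln2$ can be absorbed because $\tau\ge\frac16$ by (5). ∎

The constant obtained from this proof is far too large for numerical use. In expectation a moderate one is available. By Lemma 5 there are at most $18\tau$ leave-one-out errors. If samples are almost surely separable, it follows that $\mathbf E R[\mu(\boldsymbol z)]\le18\,\mathbf E\tau(\boldsymbol z')/(m+1)$, where $\boldsymbol z'$ has size $m+1$.

## V. Applications

### A. The Gaussian Kernel

Consider the kernel $\exp(-\|x-\tilde x\|^2/2)$ on the unit ball of $\mathbb R^s$. Its Taylor features of degree less than $k$ span a subspace of dimension at most $k^s$. The squared distance of $\phi(x)$ from this subspace is $e^{-\|x\|^2}\sum_{i\ge k}\|x\|^{2i}/i!\le1/k!$. By Lemma 12 in the appendix, $\mathrm{fat}_\gamma\le2k^s+1$ as soon as $k!\ge\gamma^{-2}$. For fixed $s$ and small $\gamma$, the compression size and the complexity terms in both error bounds are thus
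$$O\left(\left(\frac{\ln(1/\gamma)}{\ln\ln(1/\gamma)}\right)^{s}\right).$$
For this kernel, Theorem 1 gives $\gamma^{-2}$, and the complexity term of [2] is proportional to $m$.

### B. Real-Valued Labels

The general scheme of [16] for real-valued classes has a size that involves the product of the primal and dual fat shattering dimensions. For the unit ball of a reproducing kernel Hilbert space, linear size suffices.

**Corollary 10.** *Let $X\subseteq\mathcal K$ and $\varepsilon>0$. Consider samples with $\phi(x_j)\in X$ and $y_j=\langle w,\phi(x_j)\rangle$ for some $\|w\|\le1$. There is a stable scheme that retains at most $1008\,(2\,\mathrm{fat}_{\varepsilon/2}(X)+1)$ examples and reconstructs a linear function that fits every label to within $\varepsilon$.*

*Proof:* Let each example contribute the two vectors $(\pm\phi(x_j),\ \varepsilon\mp y_j)\in\mathcal K\oplus\mathbb R$. In (7) they are retained or discarded together and counted once. The proof of Theorem 7 is unchanged, since Lemma 5 allows several vectors to be deleted. A consistent centre $(v,b)$ satisfies $|\langle v,\phi(x_j)\rangle-by_j|<b\varepsilon$, so $b>0$ and $v/b$ is the required function.

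The vector $(w,1)$ shows that the margin is at least $\varepsilon/\sqrt2$. Put $k=\mathrm{fat}_{\varepsilon/2}(X)$, and suppose that $2k+2$ vectors $(s_i\phi_i,\varepsilon-s_iy_i)$ are shattered at this margin. Split them into two halves. By (1), each half supports a coefficient vector $a$ for which $v=\sum_ia_is_i\phi_i$ has norm below $\frac\varepsilon2\|a\|_1$. Some non-trivial combination of the two coefficient vectors has the same property and also $\sum_ia_i=0$. The corresponding combination of the shattered vectors is $(v,-\langle w,v\rangle)$. Its norm is below $\frac\varepsilon{\sqrt2}\|a\|_1$, contradicting (1). ∎

### C. The Choice of Normalisation

Unit length is not always a good choice for the SVM. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3,\mathbf f_1,\dots,\mathbf f_{10m}$ be orthonormal. Give probability $\frac14$ to each of the signed vectors $\mathbf e_1\pm2m\,\mathbf e_3$, and spread the remaining probability evenly over the vectors $-\mathbf e_1+\mathbf e_2+\mathbf f_l$. With probability tending to one, the sample contains both vectors of the first kind and $k\ge2$ distinct vectors of the second kind.

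The SVM minimises $\|w\|$ subject to scores of at least $a$ on the first kind and $b$ on the second. Here $(a,b)=(1,1)$ without normalisation, and $(a,b)=(\sqrt{1+4m^2},\sqrt3)$ with it. The solution has $w_1=a$, $w_3=0$ and $w_2=k(a+b)/(k+1)$. An unseen vector of the second kind thus receives the score
$$\frac{kb-a}{k+1}.$$
This is positive without normalisation and negative with it, so normalising raises the error from zero to at least $0.45$. If the data are supplied at unit length to begin with, both variants of the SVM fail. In contrast, Lemma 12 with $U=\operatorname{span}(\mathbf e_1,\mathbf e_2,\mathbf e_3)$, $r=1$ and the classifier $\mathbf e_1+2\mathbf e_2$ gives $F(\boldsymbol z)\le11$, whatever lengths are supplied.

## VI. Discussion and Conclusion

Margin classifiers on any subset of a Hilbert space can be compressed stably to a size linear in their fat shattering dimension. The volume ratio plays a different role here than in [2]. The potential $\Phi$, which is at most the logarithm of that ratio, decides which examples to keep. The error bound, however, depends only on how many examples affect $\Phi$ appreciably. This is why no factor $\ln(1/\Gamma)$ multiplies the dimension.

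The results have several limits. They concern separable samples and two specific classifiers, whereas the bound of [2] is stated for every consistent classifier. The reconstructed classifier is consistent, but we do not show that it retains the margin $\gamma$. Finally, we do not know whether a *stable* compression set of linear size can be found in polynomial time.

## Appendix

We first prove Lemmata 4 and 5, then Theorem 6, and finally the erasure estimate used for Theorem 9. Throughout, $\mu,B,\sigma_j,u_j,c_j,\tau$ are as in Lemma 3. For any vector $d$ we write $d_j:=\langle d,u_j\rangle$, so that by (4)

$$\|d\|^2=\|Bd\|^2+\sum_jc_jd_j^2 . \tag{8}$$

### Comparing Two Ellipsoids

We describe a second pair $(\mu',B')$ by
$$d:=B^{-1}(\mu'-\mu),\qquad E:=(B^{-1}B'^2B^{-1})^{1/2}-I .$$
Put $e_j:=u_j^\top Eu_j$, $s_j:=d_j-e_j$ and $\epsilon:=\|E\|_F$. Let $\omega(t):=t-\ln(1+t)$ and $\Omega:=\operatorname{tr}\omega(E)$. For $\mathbf x\ne0$ and $u=B\mathbf x/\|B\mathbf x\|$ we have

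$$\frac{\langle\mu'-\mu,\mathbf x\rangle}{\|B\mathbf x\|}=\langle d,u\rangle,\qquad \frac{\|B'\mathbf x\|}{\|B\mathbf x\|}=\|(I+E)u\|\ge1+u^\top Eu . \tag{9}$$

In particular, $s_j\ge0$ whenever $c_j>0$ and $(\mu',B')$ satisfies the $j$th constraint.

**Lemma 11.** *We have $\Omega\ge\epsilon^2/(2+2\epsilon)$ and*
$$f(\mu',B')-f(\mu,B)\ge\sum_jc_js_j+\tfrac12\|Bd\|^2+\Omega, \tag{10}$$
$$\|d\|^2\le\|Bd\|^2+\|d\|\Big(\sum_jc_j|s_j|+\epsilon\Big). \tag{11}$$

*Proof:* The first claim follows from $\omega(t)\ge t^2/(2+2|t|)$ for $t>-1$. By (4), the three terms of $f$ change by
$$\sum_jc_jd_j+\tfrac12\|Bd\|^2,\qquad \operatorname{tr}E-\sum_jc_je_j+\tfrac12\operatorname{tr}(E^2B^2),\qquad-\ln\det(I+E).$$
Adding these and dropping $\frac12\operatorname{tr}(E^2B^2)\ge0$ gives (10).

For (11), write $d_j^2=d_js_j+d_je_j$ in (8). In the first part use $|d_j|\le\|d\|$. In the second use the Cauchy–Schwarz inequality together with $\sum_jc_jd_j^2\le\|d\|^2$ and $\sum_jc_je_j^2\le\sum_jc_ju_j^\top E^2u_j\le\epsilon^2$. ∎

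*Proof of Lemma 4:* Let $(\mu',B')$ be the minimiser for $\boldsymbol z'$, and suppose that the increase is at most $\frac1{20}$. All terms on the right of (10) are non-negative, so $\Omega\le\frac1{20}$ and hence $\epsilon\le\frac25$. Applying (9) to the new example gives $\|d\|\ge1-\epsilon\ge\frac35$. But then (11) and (10) yield
$$\|d\|\le\tfrac53\|Bd\|^2+\sum_jc_js_j+\epsilon\le\tfrac{10}3\cdot\tfrac1{20}+\tfrac25<\tfrac35,$$
a contradiction. ∎

*Proof of Lemma 5:* Let $A$ be the set of deleted indices. Take any pair $(\mu',B')$ on the segment between the two minimisers. It satisfies the constraints outside $A$, and $f(\mu',B')\le f(\mu,B)$.

Suppose that $\|d\|\le1$. Then $|s_j|\le1+\epsilon$ for all $j$, and (10) gives
$$\big(f(\mu,B)-f(\mu',B')\big)+\sum_{j\notin A}c_js_j+\tfrac12\|Bd\|^2+\Omega\le c(1+\epsilon). \tag{12}$$
It follows that $\epsilon^2/(1+\epsilon)^2\le2c\le\frac19$. Hence $\epsilon\le\frac12$, and the right side of (12) is at most $\frac32c\le\frac1{12}$. By (11), $\|d\|^2\le\frac2{12}+\frac1{12}+\frac12<1$.

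Thus $\|d\|$ never equals one along the segment. By continuity $\|d\|<1$ at its end, where (12) gives the bound on $\Phi$. Finally, (9) gives $\langle\mu',\mathbf x_j\rangle\ge\sigma_j(1-\|d\|)>0$ for every $j$. ∎

### Shattering and the Length of the Centre

The following lemma is due, with different constants, to Sabato, Srebro and Tishby [17].

**Lemma 12.** *If all points of $X$ lie within distance $r$ of a subspace $U$ of dimension $k$, then $\mathrm{fat}_\gamma(X)\le2k+r^2/\gamma^2$.*

*Proof:* Let $v_1,\dots,v_\ell$ be $\gamma$-shattered. Let $\Pi$ be the orthogonal projection onto the space of those $a\in\mathbb R^\ell$ for which $\sum_ia_iv_i\perp U$. Its rank is at least $\ell-k$. Put $a=\Pi\xi$ for a vector $\xi$ of random signs. Then $\mathbf E\|a\|_1\ge\mathbf E\langle a,\xi\rangle\ge\ell-k$. If $G$ is the Gram matrix of the components of the $v_i$ orthogonal to $U$, then $\mathbf E\|\sum_ia_iv_i\|^2=\operatorname{tr}(\Pi G)\le\ell r^2$. By (1),
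$$\ell-k\le\frac{r\sqrt\ell}\gamma\le\frac\ell2+\frac{r^2}{2\gamma^2}.\qquad∎$$

*Proof of Theorem 6:* We begin with the first inequality in (5). Since $\tau$ is invariant under normalisation, it suffices to prove the following. If a non-empty sample has margin at least $\gamma$, and its vectors have fat shattering dimension $F$ at scale $\gamma$, then $\tau<20F+8$.

Taking the inner product of the first identity in (4) with a unit classifier of margin $\gamma$ gives

$$\sum_j\frac{c_j}{\sigma_j}\le\frac{\sqrt\tau}\gamma . \tag{13}$$

Let $J:=\{j:\sigma_j\ge\gamma\sqrt\tau/2\}$ and $\nu_j:=c_j/\sigma_j^2$. By (13),
$$\sum_{j\in J}c_j\ge\frac\tau2,\qquad\sum_{j\in J}\nu_j\le\frac2{\gamma^2}.$$
The matrix $M:=\sum_{j\in J}\nu_j\mathbf x_j\mathbf x_j^\top$ satisfies $I+M\preceq B^{-2}$. Its eigenvalues $\lambda_i$ therefore obey
$$\sum_i\frac{\lambda_i}{1+\lambda_i}\ge\operatorname{tr}(MB^2)=\sum_{j\in J}c_j\ge\frac\tau2 .$$

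Put $\ell:=2F+1$ and suppose that $\tau\ge20F+8=10\ell-2$. After any $\ell-1$ eigenvalues are omitted, the others sum to at least $\tau/2-(\ell-1)\ge4\ell$. Hence the elementary symmetric polynomials $\pi_k$ of the eigenvalues satisfy $\pi_\ell\ge4\pi_{\ell-1}>0$.

We now use volume sampling, as in [18]. Let $G_S$ be the Gram matrix of $(\mathbf x_j)_{j\in S}$ and $\nu^S:=\prod_{j\in S}\nu_j$. The Cauchy–Binet formula gives $\pi_k=\sum_{S\subseteq J,\,|S|=k}\nu^S\det G_S$. Draw a set $S$ of size $\ell$ with probability $\nu^S\det G_S/\pi_\ell$. By Cramer's rule,
$$\mathbf E\operatorname{tr}G_S^{-1}\le\frac1{\pi_\ell}\sum_S\nu^S\sum_{j\in S}\det G_{S\setminus j}\le\frac{\pi_{\ell-1}}{\pi_\ell}\sum_{j\in J}\nu_j\le\frac1{2\gamma^2}.$$
Fix $S$ with $\operatorname{tr}G_S^{-1}\le1/(2\gamma^2)$. The shortest vector interpolating signs $\xi$ on $S$ has squared norm $\xi^\top G_S^{-1}\xi$, whose mean over $\xi$ is $\operatorname{tr}G_S^{-1}$. By Markov's inequality, more than $2^{\ell-1}=\sum_{i\le F}\binom\ell i$ sign patterns are realised with margin $\gamma$. By Sauer's lemma [19], a family of this size contains all patterns on some $F+1$ coordinates. This contradicts the definition of $F$.

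For the rest of (5), let $U$ be spanned by the eigenvectors of $B^2$ with eigenvalue at most $\frac12$. Since $\operatorname{tr}(I-B^2)=\tau$, we have $\dim U\le2\tau$. The vectors $\mathbf x_j/\sigma_j$ lie within distance $\sqrt2$ of $U$, and by (3) their margin is at least $1/\sqrt\tau$. Lemma 12 gives $F_\sigma\le6\tau$.

It remains to prove (6). By (4), $\tau=\operatorname{tr}(I-B^2)\le\min(m,n)$. For unit vectors $\sigma_j\le1$, so (13) gives $\tau\le\sqrt\tau/\Gamma$.

Finally, condition the standard Gaussian on the cone $V(\boldsymbol z)$. The resulting law is log-concave and has relative entropy $\ln(1/p(\boldsymbol z))$ with respect to the prior. Let $\bar\mu$ be its mean and $\Sigma$ its covariance. A non-negative random variable with a log-concave density has standard deviation at most its mean [20], so $(\bar\mu,\Sigma^{1/2})$ satisfies (3). Since Gaussians maximise entropy for a given covariance,
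$$\tfrac12\tau\le\Phi\le f(\bar\mu,\Sigma^{1/2})\le\ln\frac1{p(\boldsymbol z)}.\qquad∎$$

### Erasing Training Examples

**Theorem 13.** *There are absolute constants $\eta,C_0>0$ such that, for every separable sample, a random set of rate $\eta$ is erasable with probability at least $e^{-C_0\tau}$.*

We deduce this from the next lemma, in which $H(t):=\min(t^2,|t|)$.

**Lemma 14.** *There are absolute constants $\eta,C_0>0$ such that, with probability at least $e^{-C_0\tau}$, a random set $D$ of rate $\eta$ satisfies both*
$$\sum_{j\in D}c_ju_ju_j^\top\preceq\tfrac14I \tag{14}$$
*and, for all vectors $d$,*
$$\sum_{j\in D,\ |d_j|\ge1}c_j|d_j|\le\frac1{34}\Big(\sum_jc_jH(d_j)+\|Bd\|^2\Big). \tag{15}$$

*Proof of Theorem 13:* We show that (14) and (15) imply erasability. Suppose that $(\mu',B')$ costs at most $\Phi$, satisfies the constraints outside a non-empty set $A\subseteq D$, and misclassifies all of $A$. Indices with $c_j=0$ contribute to no sum below, and the other indices in $A$ have $d_j\le-1$. Put $S:=\sum_{j\in A}c_j|d_j|\ge\sum_{j\in A}c_j$.

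Jensen's inequality gives $\omega(e_j)\le u_j^\top\omega(E)u_j$. Hence $\sum_jc_j\omega(e_j)\le\Omega$ by (4), and $\sum_{j\in A}c_j\omega(e_j)\le\Omega/4$ by (14). As $t\le1+2\omega(t)$, we obtain $-\sum_{j\in A}c_js_j\le2S+\Omega/2$. Now (10) gives
$$\sum_{j\notin A}c_js_j+\tfrac12\|Bd\|^2+\tfrac12\Omega\le2S .$$
For $j\notin A$ we have $H(d_j)\le2H(s_j)+2H(e_j)\le2s_j+8\omega(e_j)$. Therefore
$$\sum_jc_jH(d_j)+\|Bd\|^2\le33S .$$
Together with (15) this forces $S=0$ and then $d=0$. So $\mu'=\mu$, which is impossible because $\mu$ misclassifies no example. ∎

### A Packing Bound and the Proof of Lemma 14

Let $\psi(t):=\min(t^2,|t|^{1/2})$ and define
$$Q(d):=\sum_jc_j\psi(d_j)+\|Bd\|^2,\qquad\|d\|_4^4:=\sum_jc_jd_j^4 .$$
The function $\psi$ is an increasing, concave and hence subadditive function of $t^2$. In particular, $Q(d-d')\le2Q(d)+2Q(d')$. By (8), $Q=1$ on the unit sphere, and so

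$$Q(d)\ge\|d\|^{1/2}\qquad\text{whenever }\|d\|\ge1. \tag{16}$$

The next proof adapts the Gaussian packing and interpolation arguments in [21].

**Lemma 15.** *Let $K\ge1$ and $N>0$ satisfy $\beta:=2^{23}\tau K^2/N^2\le4K$. Then $\{d:Q(d)\le K\}$ can be partitioned into at most $4Ke^{2N}$ cells such that $\|d-d'\|_4^4\le\beta$ within each cell.*

*Proof:* Consider first any set of squared diameter at most $\Delta$, translated so that it contains the origin, and let $h>0$. Under the centred Gaussian with covariance $(\Delta/h)I$, the symmetric convex set $W:=\{v:\|v\|_4^4\le6\tau\Delta^2/h^2\}$ has probability at least $\frac12$. By symmetry, its translates by points of our set have probability at least $\frac12e^{-h/2}$. A maximal disjoint family of such translates thus has at most $2e^{h/2}$ members. This splits the set into at most $2e^{h/2}$ cells whose differences lie in $4W$, so that
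$$\|d-d'\|_4^4\le1536\,\tau\Delta^2/h^2 .$$

Apply this to a subset of $\{Q\le K\}$ with $\Delta=64\Lambda^3K$ and $h=N\Lambda^{-1/2}$, where $\Lambda\ge1$. Differences $v$ within a cell then satisfy $\|v\|_4^4\le\Lambda^7\beta$. Since $t^2\le\Lambda^3\psi(t)+\Lambda^{-4}t^4$, identity (8) gives
$$\|v\|^2\le4\Lambda^3K+\Lambda^3\beta\le64(\Lambda/2)^3K .$$
The step can therefore be repeated in each cell with $\Lambda/2$ in place of $\Lambda$.

By (16) the squared diameter of $\{Q\le K\}$ is at most $4K^4$. We may thus start with the least power of two $\Lambda\ge K$, and we stop after the step with $\Lambda=1$. The number of cells is at most $4K\exp(\frac N2\sum_{i\ge0}2^{-i/2})\le4Ke^{2N}$. ∎

*Proof of Lemma 14:* Both properties pass to subsets of $D$. It suffices to obtain each of them separately, at some absolute rate and with probability at least $e^{-C\tau}$, and then to intersect two independent random sets.

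For (14) we use an expected determinant, in the spirit of [22]. For $t\in[0,1]^m$ let $g(t):=\det(I-4\sum_jt_jc_ju_ju_j^\top)$ if this matrix is positive definite, and $g(t):=0$ otherwise. In each coordinate $g$ is the positive part of an affine function, hence convex. Also $g\le1$. Applying Jensen's inequality one coordinate at a time, a set of rate $\frac18$ satisfies (14) with probability at least
$$g(\tfrac18,\dots,\tfrac18)=\det\big(I-\tfrac12(I-B^2)\big)\ge e^{-\tau}.$$

We prove (15) in three steps. Put $\theta:=1/4000$ and $L:=4/\theta$, and let $D$ have a small absolute rate $\eta_0$. For $a=1,\frac12,\frac14,\dots$ define
$$P_a:=\{j:a/2<c_j\le a\},\qquad Q_a(d):=\sum_{j\in P_a}\psi(d_j)+a^{-3/4}Q(d).$$
Only non-empty classes $P_a$ are considered, so $a\le2\tau$.

*Step 1: removing exceptions.* Start with $T_a=\emptyset$. As long as some $d$ violates

$$\big|\{j\in(D\cap P_a)\setminus T_a:|d_j|\ge1\}\big|\le\theta\,Q_a(d), \tag{17}$$

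add the indices counted on the left to $T_a$. This process terminates, and (17) then holds for all $d$.

Let $N_a(d):=|\{j\in D\cap P_a:|d_j|\ge1\}|$, and let $\tilde d$ be the sum of the violating vectors with independent random signs. Concavity and subadditivity give $\mathbf EQ_a(\tilde d)\le|T_a|/\theta$. Each $j\in T_a$ has $|\tilde d_j|\ge1$ with probability at least $\frac12$, so $\mathbf EN_a(\tilde d)\ge|T_a|/2$. Some choice of signs therefore has $N_a(\tilde d)\ge|T_a|/4+Q_a(\tilde d)/L$. It follows that
$$|T_a|\le4Z_a,\qquad Z_a:=\max\{N_a(d):Q_a(d)\le L\,N_a(d)\}.$$

*Step 2: counting the exceptions.* Fix an integer $N\ge2^{29}L^2\tau a^{1/2}$ and put $K:=La^{3/4}N$. The set $\{Q_a\le LN\}$ is contained in $\{Q\le K\}$. By (16), the event $Z_a=N$ is impossible unless $K\ge1$. In that case Lemma 15 applies with $\beta\le aN/64$. Fix a representative $d'\in\{Q_a\le LN\}$ in each cell that meets this set. These choices do not depend on $D$.

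Suppose that $Z_a=N$, with witness $d$ and representative $d'$. At most $N/2$ indices in $P_a$ have $|d_j-d_j'|\ge\frac12$. So $D$ contains at least $N/2$ of the indices $j\in P_a$ with $|d_j'|\ge\frac12$, and there are at most $4LN$ such indices. For $\eta_0$ small enough,
$$\mathbf P(Z_a=N)\le4LNe^{2N}\,2^{4LN}\eta_0^{N/2}\le e^{-N}.$$
Consequently
$$\mathbf EZ_a\le2^{29}L^2\tau a^{1/2}+\sum_{N\ge a^{-3/4}/L}Ne^{-N}\le C\tau a^{1/2},$$
because the last sum is at most $L^2a^{3/2}\sum_NN^3e^{-N}$ and $a\le2\tau$. Thus $T:=\bigcup_aT_a$ satisfies $\mathbf E|T|\le C\tau$.

*Step 3: summation.* Intersect $D$ with an independent random set of rate $\frac12$. The result $D'$ has rate $\eta_0/2$, and it avoids $T$ with probability at least $\mathbf E2^{-|T|}\ge2^{-C\tau}$. On this event, multiplying (17) by $a$ and summing over the classes gives
$$\sum_{j\in D',\ |d_j|\ge1}c_j\le\theta\Big(2+\sum_aa^{1/4}\Big)Q(d)\le9\theta\,Q(d)\qquad\text{for all }d .$$
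Apply this to $2^{-i}d$, multiply by $2^{i+1}$ and sum over $i\ge0$. The resulting left side is at least $\sum_{j\in D',\,|d_j|\ge1}c_j|d_j|$. Since $\sum_{i\ge0}2^i\psi(2^{-i}t)\le6H(t)$, the right side is at most $108\,\theta\,\big(\sum_jc_jH(d_j)+\|Bd\|^2\big)$. As $108\,\theta<\frac1{34}$, the set $D'$ satisfies (15). ∎
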